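# The Value of a Single Test Point

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model is usually fit once and then evaluated at whichever test point $x_\star$ arrives. How much accuracy can this cost, compared with a rule built for $x_\star$? Such transductive rules are known to improve on ridge regression and the Lasso under standard tuning. We compare them with every possible way of fitting a linear model and determine the largest gain. Consider $n$ observations from any sub-Gaussian design in dimension $p$, with known covariance and bounded signal. Over convex parameter sets, the largest ratio of inductive to transductive minimax risk is $\min\{n,p^{2/3}\}$, up to a factor $\log^{7/3}p$. This gives a threshold at $p\approx n^{3/2}$. Below it, a transductive $O(1/n)$ rate guarantees that some fitted linear model predicts consistently. Above it, transduction can attain that rate while every fitted linear model has risk of constant order. Without convexity, the largest ratio is $p$, up to one logarithm.

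## 1 Introduction

We study prediction from $n$ independent observations

$$y_i=\langle x_i,\beta_0\rangle+\epsilon_i,\qquad \beta_0\in K\subset\mathbb R^p, \tag{1}$$

where the known set $K$ expresses the structure that a regularizer would exploit. An *inductive* procedure computes an estimate $\hat\beta$ and then predicts $\langle x_\star,\hat\beta\rangle$ at any test point. A *transductive* procedure sees $x_\star$ first and may build its prediction around it.

Tripuraneni and Mackey (2020) asked whether knowing one test point can improve prediction. They proved that ridge regression and the Lasso, tuned in the usual way, are badly biased in some directions, and that debiasing toward $x_\star$ repairs this. Their lower bounds concern these two estimators. They leave open how much of the gain would survive against a better choice of $\hat\beta$. We therefore ask: **how much can a single test point be worth, when the competitor is the best inductive procedure?**

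Let $V(K)$ be the smallest factor within which one estimate $\hat\beta$ can match the transductive minimax risk at all test points. We obtain the following bounds, up to constants, on its largest value.

| Parameter sets $K$ | Lower bound | Upper bound |
|---|---|---|
| Ellipsoids (classical) | $1$ | $1$ |
| Convex sets | $\min\{n,\ p^{2/3}/\log^{7/3}p\}$ | $\min\{n,\ p^{2/3}\}$ |
| Arbitrary sets, $n\gtrsim\log p$ | $p/\log p$ | $p$ |

The middle row is our main result. In Section 2 we prove the lower bounds, using for the convex case a parameter set built from the strategies of a two-player game. In Section 3 we give an explicit, deliberately under-regularized estimator that attains the convex upper bound. Both results hold for every sub-Gaussian design distribution.

### 1.1 Related Work

Prediction at one point is the estimation of a linear functional. In convex Gaussian models, its minimax risk is governed by a modulus of continuity (Ibragimov and Khasminskii, 1984; Donoho, 1994). High-dimensional regression has been treated by Javanmard and Montanari (2014), Cai and Guo (2017), Xie and Huang (2026), and Lu (2026), among others. All of these works allow a different procedure for each functional. Juditsky and Nemirovski (2018) recover vector-valued linear images of the parameter, with a procedure tuned to the chosen loss.

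For Hilbert balls, one regularized estimate serves all functionals at once (Li, 1982). Bickel and Ritov (2003) ask when a rate-optimal nonparametric estimator is also efficient for many functionals, and Cai, Low and Zhao (2007) quantify a conflict between global and pointwise risk. We impose no global loss: the conflict here is between individual test points. Derumigny and Schmidt-Hieber (2023) give general lower bounds on the variance of estimators with small bias. Our lower bound uses a change of measure of that kind, but its main obstruction is between two biases.

Several of our tools are borrowed. The polytopes in Section 2 are those of Hanner (1956); alternating constructions of this type appear in Figiel, Lindenstrauss and Milman (1977). Their intersection property is familiar from read-once formulas (Karchmer et al., 1993). We isolate a linear term by the device used to bound the Gaussian projection in Banach space theory (Pisier, 1989, Ch. 2), a relative of moment matching (Lepski, Nemirovski and Spokoiny, 1999). The estimator in Section 3 follows the principle of undersmoothing (Goldstein and Messer, 1992).

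### 1.2 Problem Setup

We make three assumptions throughout.

**Assumption 1 (Sub-Gaussian Design).** The $x_i$ are i.i.d. from a fixed law with known covariance $\Sigma\succ0$, and $\mathbb E e^{\langle v,x_i\rangle}\le \exp(\kappa^2v^\top\Sigma v/2)$ for all $v$.

**Assumption 2 (Gaussian Noise).** The $\epsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, independent of the design, and $\sigma$ is known.

**Assumption 3 (Bounded Signal).** The set $K$ is nonempty and compact, and $\|\Sigma^{1/2}(\beta-\beta')\|_2\le\sigma$ for all $\beta,\beta'\in K$.

After a linear change of variables we may take $\Sigma=I_p$ and $\sigma=1$. We do so from now on, so risks are in units of $\sigma^2$. We write $\|\cdot\|$ for the Euclidean norm, and $c,C$ for positive constants that depend only on $\kappa$.

The worst-case risk of a prediction $\hat y$ at $x_\star$, and the transductive minimax risk, are

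$$\mathcal R(x_\star,\hat y)=\sup_{\beta_0\in K}\mathbb E(\hat y-\langle x_\star,\beta_0\rangle)^2,\qquad \mathcal R^*(x_\star)=\inf_{\hat y}\mathcal R(x_\star,\hat y).$$

For a set $\mathcal T$ of possible test points, put

$$\mathcal R_{\rm tr}(K,\mathcal T)=\sup_{x_\star\in\mathcal T}\mathcal R^*(x_\star),\qquad \mathcal R_{\rm ind}(K,\mathcal T)=\inf_{\hat\beta}\sup_{x_\star\in\mathcal T}\mathcal R(x_\star,\langle x_\star,\hat\beta\rangle).$$

The estimate $\hat\beta$ may be any randomized function of the data. It may use $K$, $\mathcal T$ and the design law, and it need not lie in $K$. The only restriction is that its predictions are linear in $x_\star$. Some such restriction is necessary, since a learner could otherwise output the entire transductive rule.

**Definition 1.** The *value of a test point*, $V(K)$, is the infimum of all $v\ge1$ for which some $\hat\beta$ satisfies $\mathcal R(x_\star,\langle x_\star,\hat\beta\rangle)\le v\,\mathcal R^*(x_\star)$ for every $x_\star\in\mathbb R^p$.

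In particular, $\mathcal R_{\rm ind}(K,\mathcal T)\le V(K)\,\mathcal R_{\rm tr}(K,\mathcal T)$ for every $\mathcal T$.

For convex $K$, let $D=K-K$ and $h_D(x)=\max_{v\in D}\langle x,v\rangle$. The modulus of continuity is

$$\omega(x)=\max_{v\in D,\ \|v\|\le n^{-1/2}}\langle x,v\rangle=\min_{w\in\mathbb R^p}\Big\{h_D(x-w)+\frac{\|w\|}{\sqrt n}\Big\}, \tag{2}$$

where the second equality is convex duality. The following random-design version of Donoho's theorem is proved in Appendix A.

**Lemma 1.** If $K$ is convex, then $\omega(x_\star)^2/8\le\mathcal R^*(x_\star)\le C\omega(x_\star)^2$ for all $x_\star$.

## 2 Lower Bounds for Inductive Prediction

### 2.1 Lower Bounds for Convex Parameter Sets

Our main lower bound, proved in Appendix B.1, applies to all inductive procedures.

**Theorem 1.** For every $n$ and $p$ there are a symmetric convex set $K$ satisfying Assumption 3 and a set of test points $\mathcal T$ such that, under Assumptions 1 and 2,

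$$\mathcal R_{\rm tr}(K,\mathcal T)\le\frac Cn,\qquad \mathcal R_{\rm ind}(K,\mathcal T)\ge\frac cn\min\Big\{n,\ \frac{p^{2/3}}{\log^{7/3}(ep)}\Big\}.$$

The construction is explicit. Two players take turns writing bits, $r$ bits each. Put $s=2^r$, and let the $s^2$ possible plays index the coordinates of $\mathbb R^{s^2}$. A *strategy* prescribes a player's bit after every history at which that player moves. Each strategy is consistent with $s$ plays.

For $k\in\{1,2\}$, let $Z_k$ consist of the vectors with entries $\pm1$ on the plays consistent with some strategy of player $k$, and zeros elsewhere. Two opposing strategies determine exactly one play. Hence

$$\|z\|^2=\|z'\|^2=s\quad\text{and}\quad|\langle z,z'\rangle|=1\qquad\text{for all } z\in Z_1,\ z'\in Z_2. \tag{3}$$

Set $\alpha^2=1/(8\sqrt r)$ and $M=\lceil s/\alpha^2\rceil$. The first $2Ms^2$ coordinates of any $\beta\in\mathbb R^p$ can be written uniquely as $M$ blocks

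$$\frac{\alpha}{\sqrt n}\Big(a_i+b_i,\ \frac{b_i}{\sqrt s}\Big),\qquad a_i,b_i\in\mathbb R^{s^2},\quad i=1,\dots,M. \tag{4}$$

Let $K$ contain those $\beta$ with $\|\beta\|\le1/2$, all $a_i\in\operatorname{conv}Z_1$, all $b_i\in\operatorname{conv}Z_2$, and all remaining coordinates zero. Let $\mathcal T$ contain the points $x_\star$ for which $\beta\mapsto\langle x_\star,\beta\rangle$ is one of the functionals

$$\frac{\alpha}{\sqrt n}\sum_i\langle u_i,a_i+b_i\rangle\ \ \Big(\sum_i\|u_i\|^2\le1\Big),\qquad \frac{\langle z,a_i\rangle}{2\sqrt n}\ \ (z\in Z_2),\qquad \frac{\langle z,b_i\rangle}{2\sqrt n}\ \ (z\in Z_1). \tag{5}$$

Each test point is easy on its own. Points of the first kind have norm at most one, so an unbiased prediction has risk $O(1/n)$. For the other two kinds, (3) shows that predicting zero has risk $O(1/n)$. All of these points satisfy $\|x_\star\|^2\le p=\mathbb E\|x_1\|^2$.

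An inductive procedure, however, must make its predictions for $a_i$ and $b_i$ add up to its prediction for $a_i+b_i$. It has two ways to fail. If it shrinks the sums, the biases of the $M$ blocks accumulate at a test point of the first kind. If it does not, it must divide each sum between $a_i$ and $b_i$. Assigning a signal $z$ to the wrong player then produces $\langle z,z\rangle=s$ where the truth is at most $1$. Both errors have order $s/\sqrt n$, and $p$ is roughly $s^3$. This is the source of the exponent $2/3$.

The difficult step is to show that no nonlinear use of the data avoids both failures. The overlap of two random strategies of the *same* player is a critical branching process. As a result, the signals remain nearly undetectable even though each block carries Kullback–Leibler divergence of order $s/\sqrt r$. Averaging over signal amplitudes against a signed measure then reduces any estimator to its linear response, which is almost the same for the two players.

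### 2.2 Lower Bounds for Arbitrary Parameter Sets

Without convexity the gain can be larger still. The next result is proved in Appendix B.2.

**Theorem 2.** If $n\ge C\log(ep)$, there is a finite set $K$ satisfying Assumption 3 with $V(K)\ge cp/\log(ep)$.

The mechanism here is different. The data cannot identify $\beta_0$ among all candidates, but each test point is sensitive to only a short list of them. The data do suffice to search that list.

## 3 Upper Bounds for Inductive Prediction

### 3.1 The Inflated Projection Estimator

We now show that the gap in Theorem 1 is essentially the largest possible for a convex set. Fix $\bar\beta\in K$, let $N=\lfloor n/4\rfloor$, and arrange $4N$ observations into groups $(x_{il},y_{il})_{l=1}^4$. Take the weights

$$(\lambda_1,\lambda_2,\lambda_3,\lambda_4)=\tfrac16(3,4,5,-6),\qquad\text{so that}\quad \sum_l\lambda_l=1,\quad\sum_l\lambda_l^3=0.$$

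Let $\Pi$ be the Euclidean projection onto $tD$, where $t=1+p^{1/3}$. With an independent $g\sim\mathcal N(0,I_p)$, define

$$\hat\beta=\bar\beta+\Pi\Big(\frac1N\sum_{i=1}^N\sum_{l=1}^4\lambda_l\,x_{il}\big(y_{il}-\langle x_{il},\bar\beta\rangle\big)+\frac g{\sqrt N}\Big). \tag{6}$$

If $p>n^{3/2}$ or $n<4$, set $\hat\beta=\bar\beta$ instead. The following guarantee is proved in Appendix C.1.

**Theorem 3.** Under Assumptions 1–3, if $K$ is convex, this estimator satisfies

$$\mathcal R(x_\star,\langle x_\star,\hat\beta\rangle)\le C\min\{n,p^{2/3}\}\,\mathcal R^*(x_\star)\qquad\text{for every }x_\star\in\mathbb R^p.$$

Each part of (6) has a specific role. First, inflating the constraint by $t$ makes the projection nearly commute with translations by elements of $D$. The squared discrepancy has order $p/(nt)$, while the inflation costs a factor $t^2$ in risk. These balance at $t\asymp p^{1/3}$. Second, the weights cancel the third moment of the estimation noise. Third, the added Gaussian smooths the projection. The last two features let us handle skewed designs with dependent coordinates up to $p=n^{3/2}$.

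Theorems 1 and 3 together give our main conclusion.

**Corollary 1.** Under Assumptions 1 and 2, with the supremum over convex sets satisfying Assumption 3,

$$c\min\Big\{n,\ \frac{p^{2/3}}{\log^{7/3}(ep)}\Big\}\ \le\ \sup_KV(K)\ \le\ C\min\{n,\ p^{2/3}\}.$$

In particular:

1. If $p=o(n^{3/2})$, then $\mathcal R_{\rm tr}(K,\mathcal T)=O(1/n)$ implies $\mathcal R_{\rm ind}(K,\mathcal T)\to0$, for any such $K$ and any $\mathcal T$.
2. If $p\ge n^{3/2}\log^{7/2}(en)$, then some such $K$ and $\mathcal T$ have $\mathcal R_{\rm tr}(K,\mathcal T)\le C/n$ and $\mathcal R_{\rm ind}(K,\mathcal T)\ge c$.

In the second case, no fitted linear model improves on ignoring the data by more than a constant factor.

### 3.2 Ellipsoids and Arbitrary Sets

The remaining entries of the table follow from classical arguments, given in Appendix C.2.

**Proposition 4.** Under Assumptions 1–3, $V(K)\le C$ if $K$ is an ellipsoid, and $V(K)\le p$ for every $K$.

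## 4 Discussion and Future Work

We have determined, up to logarithms, the largest improvement that one test point can bring over all fitted linear models. Both learners know the design covariance, so the gap comes entirely from requiring one linear model to answer every query.

Our bounds for convex sets differ by a factor of at most $C\log^{7/3}(ep)$, and we do not know whether some logarithm is necessary. The results are also worst-case over $K$, and the extremal set is specially constructed. Natural next questions are the corresponding laws for unknown covariance, for unbounded signal, and for ellipsoidal sets of test points.

## A Notation and Preliminaries

Write $P_\beta$ and $\mathbb E_\beta$ for the law of the data and its expectation, and $X$ for the design matrix. Averaging over an estimator's internal randomness cannot increase its risk, so in the lower bounds we consider deterministic estimators.

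For a standard Gaussian vector $g$, let $\phi_d(g)=\exp(\langle d,g\rangle-\|d\|^2/2)$. Its Hermite expansion is $\phi_d=\sum_{j\ge0}\phi_{d,j}$, where $\phi_{d,j}$ is a homogeneous polynomial of degree $j$ in $d$, and

$$\phi_{d,0}=1,\qquad\phi_{d,1}=\langle d,g\rangle,\qquad \mathbb E[\phi_{d,j}\phi_{d',l}]=\mathbf 1\{j=l\}\frac{\langle d,d'\rangle^j}{j!}. \tag{7}$$

The likelihood ratio $L_v=dP_{\beta+v}/dP_\beta$ equals $\phi_{Xv}(\epsilon)$, where $\epsilon=y-X\beta$. The product $\langle x_1,v\rangle\langle x_1,v'\rangle$ has mean $\langle v,v'\rangle$ and sub-exponential norm at most $C\|v\|\|v'\|$ (Vershynin, 2018, Sec. 2.7). Therefore, whenever $\|v\|,\|v'\|\le c$,

$$\mathbb E_\beta[L_vL_{v'}]=\big(\mathbb Ee^{\langle x_1,v\rangle\langle x_1,v'\rangle}\big)^n\le\exp\big(n\langle v,v'\rangle+Cn\|v\|^2\|v'\|^2\big). \tag{8}$$

**Proof of Lemma 1.** For any $\beta,\beta'\in K$, the two-point bound gives

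$$\mathcal R^*(x_\star)\ge\tfrac14\langle x_\star,\beta-\beta'\rangle^2\big(1-\mathrm{TV}(P_\beta,P_{\beta'})\big). \tag{9}$$

Choose $\beta-\beta'$ to attain the maximum in (2). The Kullback–Leibler divergence is $n\|\beta-\beta'\|^2/2\le1/2$, so $\mathrm{TV}\le1/2$ by Pinsker's inequality. This proves the lower bound.

For the upper bound, fix $\bar\beta\in K$ and consider the debiased prediction

$$\hat y_w=\langle x_\star,\bar\beta\rangle+\frac1n\sum_i\langle w,x_i\rangle\big(y_i-\langle x_i,\bar\beta\rangle\big).$$

Its bias is $\langle w-x_\star,\beta_0-\bar\beta\rangle$. Since $\|\beta_0-\bar\beta\|\le1$, its variance is at most $C\|w\|^2/n$. Thus

$$\mathcal R(x_\star,\hat y_w)\le h_D(x_\star-w)^2+C\|w\|^2/n. \tag{10}$$

Take $w$ to attain the minimum in (2). ∎

## B Proofs for Section 2: Lower Bounds for Inductive Prediction

### B.1 Theorem 1 and Supporting Lemmas

Let $c_0>0$ be a sufficiently small constant. Choose $r$ to be the largest integer $r\ge3$ such that $s=2^r$ satisfies

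$$18s^3\sqrt r\le p\qquad\text{and}\qquad s^2\le c_0nr^2. \tag{11}$$

If there is no such $r$, then $\min\{n,p\}\le C$. The theorem then follows from Lemma 1 with $K=[-e_1/2,e_1/2]$ and $\mathcal T=\{e_1\}$.

Otherwise $M\le9s\sqrt r$, so the blocks (4) fit in $\mathbb R^p$. Since $r+1$ violates (11) and $r\le\log_2p$,

$$\frac{s^2}{r^2}\ge c\min\Big\{n,\ \frac{p^{2/3}}{\log^{7/3}(ep)}\Big\}. \tag{12}$$

We also have $s/n\le c_0r^2/s\le2c_0$.

Let $\pi_k$ be the law on $Z_k$ obtained by choosing all bits of the strategy, and all signs, independently and uniformly.

**Lemma 2.** If $z,z'$ are independent draws from $\pi_k$, then $\mathbb Ezz^\top=I/s$, and $\mathbb Ee^{\lambda\langle z,z'\rangle}\le3$ for $0\le\lambda\le r^{-1/2}$.

*Proof.* A given play is consistent with a random strategy with probability $2^{-r}$. The signs are independent, so the first claim follows.

Let $O_j$ count the histories of length $2j$ that are consistent with both strategies. This is a Galton–Watson process with $O_0=1$. Its offspring law is $2\cdot\mathrm{Bernoulli}(1/2)$ for $k=1$ and $\mathrm{Binomial}(2,1/2)$ for $k=2$. In both cases the generating function $f$ satisfies

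$$f(1+\delta)\le1+\delta+\frac{\delta^2}2\le1+\frac1{1/\delta-1/2}\qquad(0<\delta<2).$$

Iterating $r$ times from $\delta=1/r$ gives $\mathbb E(1+1/r)^{O_r}\le1+2/r\le3$. Finally, averaging over signs gives $\mathbb Ee^{\lambda\langle z,z'\rangle}=\mathbb E(\cosh\lambda)^{O_r}$, and $\cosh\lambda\le1+\lambda^2\le1+1/r$. ∎

Set $J=2r+1$, so that $J\ge7$.

**Lemma 3.** There is a signed measure $\nu$ on $[-1,1]$ such that $\int q\,d\nu=q'(0)$ for every polynomial $q$ of degree at most $J$. Its total variation measure $|\nu|$ and total mass $\|\nu\|$ satisfy

$$J\le\|\nu\|\le6J,\qquad\int\theta^2\,d|\nu|(\theta)\le6/J.$$

*Proof.* Let $T_J$ be the Chebyshev polynomial. Since $J$ is odd, $|T_J'(0)|=J$ and $|T_J(\theta)|\le\min\{1,J|\theta|\}$ on $[-1,1]$. Thus $\chi(\theta)=(T_J(\theta)/(J\theta))^2$ is an even polynomial with $\chi(0)=1$ and $0\le\chi(\theta)\le2/(1+J^2\theta^2)$.

Bernstein's inequality states that $|P'(0)|\le\deg(P)\max_{[-1,1]}|P|$ for every polynomial $P$. Applied to $q\chi$, it gives

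$$|q'(0)|\le6J\max_{|\theta|\le1}\frac{|q(\theta)|}{1+J^2\theta^2}.$$

The Hahn–Banach and Riesz theorems now provide a representing measure with $\int(1+J^2\theta^2)\,d|\nu|\le6J$. Taking $q=T_J$ shows that $\|\nu\|\ge J$. ∎

Fix a block $i$ and a parameter $\beta^-$ whose $i$th block is zero. Define two vectors supported on block $i$:

$$v_1(z)=\frac\alpha{\sqrt n}(z,0),\qquad v_2(z)=\frac\alpha{\sqrt n}\Big(z,\frac z{\sqrt s}\Big).$$

They correspond to $(a_i,b_i)=(z,0)$ and $(a_i,b_i)=(0,z)$. For a statistic $S$ with values in $\mathbb R^{s^2}$, define

$$\Lambda_k(S)=\int\mathbb E_{z\sim\pi_k}\,\mathbb E_{\beta^-+\theta v_k(z)}\langle z,S\rangle\,d\nu(\theta).$$

The next lemma says that every statistic of moderate size responds almost identically to the two players.

**Lemma 4.** If $\mathbb E_{\beta^-}\|S\|^2<\infty$, then $|\Lambda_1(S)-\Lambda_2(S)|\le3s^{-1/2}(\mathbb E_{\beta^-}\|S\|^2)^{1/2}$.

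*Proof.* Work in the Hilbert space $L^2=L^2(P_{\beta^-};\mathbb R^{s^2})$, and put

$$G_{k,j}=\mathbb E_{z\sim\pi_k}\big[z\,\phi_{Xv_k(z),j}(\epsilon)\big].$$

By (7), applied conditionally on $X$, these vectors are orthogonal for different $j$. Moreover, $\mathbb E_z[zL_{\theta v_k(z)}]=\sum_j\theta^jG_{k,j}$.

We bound this series at $\theta=2$. We have $n\langle2v_k(z),2v_k(z')\rangle=\lambda\langle z,z'\rangle$ for some $\lambda\le8\alpha^2=r^{-1/2}$. Also $\|2v_k(z)\|^2\le s/(n\sqrt r)\le2c_0$, so (8) applies. The last term in its exponent is at most $Cs^2/(nr)\le Cc_0r\le r$. Using $|\langle z,z'\rangle|\le s$ and Lemma 2,

$$\sum_j4^j\|G_{k,j}\|_{L^2}^2=\mathbb E_{z,z'}\Big[\langle z,z'\rangle\,\mathbb E_{\beta^-}\big[L_{2v_k(z)}L_{2v_k(z')}\big]\Big]\le3se^r\le3s^3.$$

Let $\nu_j=\int\theta^jd\nu$. By Lemma 3, $\nu_1=1$, all other $\nu_j$ with $j\le J$ vanish, and $|\nu_j|\le6/J\le1$ for $j>J$. Hence

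$$\Lambda_k(S)=\Big\langle S,\ G_{k,1}+\sum_{j>J}\nu_jG_{k,j}\Big\rangle_{L^2},\qquad\Big\|\sum_{j>J}\nu_jG_{k,j}\Big\|_{L^2}^2\le\frac{3s^3}{4^{J+1}}=\frac3{16s}.$$

It remains to compare the linear terms. Let $X'$ consist of the $s^2$ columns of $X$ in the second half of block $i$. Since $\mathbb Ezz^\top=I/s$ under both laws,

$$G_{2,1}-G_{1,1}=\frac{\alpha}{s^{3/2}\sqrt n}\,X'^\top\epsilon .$$

Its squared $L^2$ norm is $\alpha^2/s\le1/s$. The triangle and Cauchy–Schwarz inequalities complete the proof. ∎

**Proof of Theorem 1.** A test point of the first kind in (5) has norm at most one. By (3), a test point of either other kind has $h_D(x_\star)\le n^{-1/2}$. In every case $\omega(x_\star)\le n^{-1/2}$, so $\mathcal R_{\rm tr}(K,\mathcal T)\le C/n$ by Lemma 1.

Now suppose that $\hat\beta$ has risk at most $\Gamma^2/n$ at every point of $\mathcal T$. Define $\hat a_i,\hat b_i$ from $\hat\beta$ through (4). For every $\beta\in K$ and all $u_1,\dots,u_M$,

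$$\Big|\mathbb E_\beta\sum_i\langle u_i,\ a_i+b_i-\hat a_i-\hat b_i\rangle\Big|\le\frac\Gamma\alpha\Big(\sum_i\|u_i\|^2\Big)^{1/2}, \tag{13}$$

$$\mathbb E_\beta\langle z,\hat a_i-a_i\rangle^2\le4\Gamma^2\quad(z\in Z_2),\qquad\mathbb E_\beta\langle z,\hat b_i-b_i\rangle^2\le4\Gamma^2\quad(z\in Z_1). \tag{14}$$

We assume $\Gamma\le s/(50J)$ and derive a contradiction.

*Step 1: a random parameter.* Independently for each block, draw $z_l\sim\pi_1$ and $\theta_l\sim|\nu|/\|\nu\|$. Let $\beta$ have $a_l=\theta_lz_l$ and $b_l=0$. Lemma 3 gives $\mathbb E\theta_l^2\le6/J^2$. By Markov's inequality, the event

$$A_i=\Big\{\sum_{l\ne i}\theta_l^2\le12M/J^2\Big\}$$

has probability at least $1/2$. It does not depend on block $i$.

Let $\beta^-$ be $\beta$ with block $i$ set to zero. On $A_i$, for all $|\theta|\le1$, $k\in\{1,2\}$ and $z\in Z_k$,

$$\|\beta^-+\theta v_k(z)\|^2\le\frac{\alpha^2s}n\Big(\frac{12M}{J^2}+2\Big)\le\frac{14s^2}{nJ^2}+\frac s{4n}\le4c_0\le\frac14.$$

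All of these parameters therefore lie in $K$. They include $\beta^-$ and $\beta$.

*Step 2: the estimator must shrink each block.* Condition on the blocks other than $i$, and suppose that $A_i$ holds. We have $b_i=0$ under $\beta^-+\theta v_1(z)$, and $a_i=0$ under $\beta^-+\theta v_2(z)$. So (14) gives

$$|\Lambda_1(\hat b_i)|\le2\Gamma\|\nu\|\le12J\Gamma,\qquad|\Lambda_2(\hat a_i)|\le12J\Gamma.$$

Averaging the first inequality of (14) over $z\sim\pi_2$ gives $\mathbb E_{\beta^-}\|\hat a_i\|^2\le4\Gamma^2s$. Lemma 4 then yields $|\Lambda_1(\hat a_i)-\Lambda_2(\hat a_i)|\le6\Gamma$. Together,

$$|\Lambda_1(\hat a_i+\hat b_i)|\le24J\Gamma+6\Gamma\le25J\Gamma\le s/2. \tag{15}$$

*Step 3: the biases accumulate.* Let $\varsigma=d\nu/d|\nu|$, which takes values in $\{\pm1\}$, and put $u_i=\mathbf 1_{A_i}\varsigma(\theta_i)z_i$. If any $u_i$ is nonzero, then $\beta\in K$. Hence (13) gives, for every draw of the parameter,

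$$\sum_i\mathbb E_\beta\langle u_i,\ a_i-\hat a_i-\hat b_i\rangle\le\frac\Gamma\alpha\sqrt{Ms}.$$

Average this inequality over the parameter. In the $i$th term, integrate first over $(\theta_i,z_i)$. Since $\langle z_i,a_i\rangle=\theta_is$ and $\int\theta\,d\nu=1$, that term becomes

$$\frac1{\|\nu\|}\,\mathbb E\Big[\mathbf 1_{A_i}\big(s-\Lambda_1(\hat a_i+\hat b_i)\big)\Big]\ge\frac1{6J}\cdot\frac12\cdot\frac s2,$$

where we used (15). Summing over $i$ gives

$$\Gamma\ge\frac{\alpha\sqrt{Ms}}{24J}\ge\frac s{24J},$$

a contradiction. Thus $\Gamma>s/(50J)\ge s/(150r)$, and (12) finishes the proof. ∎

### B.2 Theorem 2

**Proof.** Since $V(K)\ge1$, we may assume that $q=\lfloor p/2\rfloor$ is large. Let $A$ be a large constant, and put $\tau^2=A\log(q)/n$ and $m=\lceil q^{2A+2}\rceil$. The assumption on $n$ makes $\tau$ as small a constant as we need.

Draw $\mu_j,w_j$, for $j\le m$, independently and uniformly from $\{\pm q^{-1/2}\}^q$. Let $L_j=dP_{(\tau\mu_j,0)}/dP_0$, ignoring a spare coordinate if $p$ is odd. With positive probability, all of the following hold.

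1. $|\langle\mu_j,\mu_l\rangle|\le1/4$ for all $j\ne l$. This follows from Hoeffding's inequality and a union bound.
2. For every unit vector $u$, fewer than $q$ indices satisfy $\langle u,w_j\rangle^2>\delta^2:=C\log(m)/q$. Indeed, a $q\times q$ matrix of independent signs has operator norm at most $C(\sqrt q+\ell)$ with probability at least $1-2e^{-\ell^2}$ (Vershynin, 2018, Thm. 4.4.5). Take $\ell^2=2q\log m$ and a union bound over the at most $m^q$ sets of $q$ indices.
3. $\mathbb E_0\|m^{-1}\sum_jw_jL_j\|^2\le1/(2q)$. By (8), $\mathbb E_0L_j^2\le e^{2n\tau^2}=q^{2A}$. The left side therefore has mean at most $q^{2A}/m\le q^{-2}$ over the $w_j$, and Markov's inequality applies.

Fix such vectors. Let $K$ consist of $0$ and the points $\beta_j=(\tau\mu_j,\eta w_j)$. The equality in (8) shows that $v\mapsto L_v$ is continuous in $L^2(P_0)$ on a fixed neighborhood of zero. We can thus choose $\eta\in(0,\tau]$ so small that property 3 holds, with bound $1/q$, when $L_j$ is replaced by $dP_{\beta_j}/dP_0$. Take $\mathcal T=\{(0,u/\eta):\|u\|=1\}$.

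*Transduction.* Given $u$, list the indices in property 2. For each listed $j$, compute $S_j=n^{-1}\sum_iy_i\langle x_i,(\mu_j,0)\rangle$. Its mean is $\tau$ under $\beta_j$ and at most $\tau/4$ under every other parameter in $K$. By Bernstein's inequality for sub-exponential sums, it deviates from its mean by more than $\tau/4$ with probability at most $2e^{-cn\tau^2}\le q^{-2}$.

Predict $\langle u,w_j\rangle$ for the first listed $j$ with $S_j>\tau/2$, and predict zero if there is none. The error is at most $\delta$ with probability at least $1-1/q$, and it never exceeds $2$. So $\mathcal R_{\rm tr}(K,\mathcal T)\le C\log(q)/q$.

*Induction.* Suppose $\hat\beta$ has risk at most $\gamma^2$ on $\mathcal T$, and write its second half as $\eta\hat w$. Summing over coordinate directions gives $\mathbb E_0\|\hat w\|^2\le q\gamma^2$. Therefore

$$1-\gamma\le\frac1m\sum_j\mathbb E_{\beta_j}\langle w_j,\hat w\rangle=\mathbb E_0\Big\langle\hat w,\ \frac1m\sum_jw_j\frac{dP_{\beta_j}}{dP_0}\Big\rangle\le\gamma.$$

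Hence $\mathcal R_{\rm ind}(K,\mathcal T)\ge1/4$. ∎

## C Proofs for Section 3: Upper Bounds for Inductive Prediction

### C.1 Theorem 3 and Supporting Lemmas

Subtracting $\langle x_i,\bar\beta\rangle$ from the responses, we may assume that $\bar\beta=0$. Then $\beta_0\in D$ and $\|\beta_0\|\le1$. The argument of $\Pi$ in (6) equals $\beta_0+(\xi+g)/\sqrt N$, where

$$\xi=\sum_{i=1}^N\Delta_i,\qquad\Delta_i=\frac1{\sqrt N}\sum_{l=1}^4\lambda_l\,(x_{il}y_{il}-\beta_0).$$

The $\Delta_i$ are i.i.d. Because $\sum_l\lambda_l^3=0$, they satisfy

$$\mathbb E\Delta_i=0,\qquad\mathbb E\Delta_i^{\otimes3}=0,\qquad\mathbb E\Delta_i\Delta_i^\top\preceq(C/N)I. \tag{16}$$

The first lemma is deterministic.

**Lemma 5.** For every $\beta\in D$ and $\zeta\in\mathbb R^p$,

$$\|\Pi(\beta+\zeta)-\Pi(\zeta)-\beta\|^2\le\frac{\|\zeta\|^2}{2(t-1)}.$$

*Proof.* Let $R(u)=u-\Pi(u)$. Optimality of the projection gives $t\,h_D(R(u))=\langle R(u),\Pi(u)\rangle$. For $u=\beta+\zeta$, this yields

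$$t\,h_D(R(u))=\langle R(u),\beta\rangle+\langle R(u),\zeta\rangle-\|R(u)\|^2\le h_D(R(u))+\|\zeta\|^2/4.$$

Thus $h_D(R(\beta+\zeta))\le\|\zeta\|^2/(4(t-1))$. The same bound holds with $\beta=0$.

Optimality also gives $\langle R(u)-R(u'),\Pi(u)-\Pi(u')\rangle\ge0$ for all $u,u'$. Since $D$ is symmetric, it follows that

$$\|R(\beta+\zeta)-R(\zeta)\|^2\le\langle R(\beta+\zeta)-R(\zeta),\beta\rangle\le h_D(R(\beta+\zeta))+h_D(R(\zeta)).$$

The left side is the quantity to be bounded. ∎

The second lemma controls the projected noise in any one direction.

**Lemma 6.** Let $n\ge4$ and $p\le n^{3/2}$. Every odd $1$-Lipschitz function $f:\mathbb R^p\to\mathbb R$ satisfies

$$\mathbb Ef(\xi+g)^2\le C\Big(1+\frac pn+\frac{p^{5/2}}{n^3}\Big)\le C\sqrt p.$$

*Proof.* Put $F(v)=\mathbb Ef(v+g)$ and $\psi_v=f(v+g)-F(v)$. The function $F$ is odd and $1$-Lipschitz. The Gaussian Poincaré inequality gives $\mathbb E\psi_v^2\le1$, so $\mathbb Ef(\xi+g)^2\le1+\mathbb EF(\xi)^2$.

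By a change of measure and (7),

$$F(v+d)=F(v)+\sum_{j\ge1}\mathbb E[\psi_v\phi_{d,j}]. \tag{17}$$

The $j$th term is a homogeneous polynomial of degree $j$ in $d$, of size at most $\|d\|^j$. Let $\rho_k(v,d)$ be the sum of the terms with $j\ge k$.

*Step 1: the remainder.* We claim that, for $k\in\{2,5\}$,

$$\sup_v\mathbb E\rho_k(v,\pm\Delta_1)^2\le C(\sqrt p/n)^k. \tag{18}$$

Let $\Delta_2$ be an independent copy of $\Delta_1$, and put $W=\langle\Delta_1,\Delta_2\rangle$. Define

$$Y_i=1+\max_l|y_{il}|,\qquad U=\sum_{l,l'}\big(1+|\langle x_{1l},x_{2l'}\rangle|+|\langle x_{1l},\beta_0\rangle|+|\langle x_{2l'},\beta_0\rangle|\big).$$

Then $|W|\le Y_1Y_2U/N$. For $q\ge2$, sub-Gaussianity gives $\|Y_i\|_{L^q}\le C\sqrt q$. Conditioning on one of two independent design vectors gives

$$\|\langle x,x'\rangle\|_{L^q}\le C\sqrt q\,\big\|\,\|x'\|\,\big\|_{L^q}\le Cq\sqrt p,$$

so $\|U\|_{L^q}\le Cq\sqrt p$. By Hölder's inequality, $\|W\|_{L^{20}}\le C\sqrt p/n$.

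Let $B_i=\{Y_i\le c_1n^{1/8}\}$. Since $N\ge n/8$ and $\sqrt p\le n^{3/4}$, we have $|W|\le8c_1^2U/\sqrt p$ on $B_1\cap B_2$. For a small enough constant $c_1$, therefore, $\mathbb E[e^{4|W|}\mathbf 1_{B_1\cap B_2}]\le2$.

Write $\Phi_d=\sum_{j\ge k}\phi_{d,j}$. Then $\rho_k(v,d)=\langle\psi_v,\Phi_d\rangle$ in Gaussian $L^2$, and (7) gives $|\langle\Phi_{\Delta_1},\Phi_{\Delta_2}\rangle|\le|W|^ke^{|W|}$. Bounding an operator norm by a Hilbert–Schmidt norm,

$$\mathbb E[\rho_k(v,\Delta_1)^2\mathbf 1_{B_1}]\le\big\|\mathbb E[\mathbf 1_{B_1}\Phi_{\Delta_1}\otimes\Phi_{\Delta_1}]\big\|_{\rm HS}\le\big(\mathbb E[|W|^{2k}e^{2|W|}\mathbf 1_{B_1\cap B_2}]\big)^{1/2}\le C(\sqrt p/n)^k.$$

The last step is Cauchy–Schwarz. To justify the operator-valued expectation, one may first truncate $\|\Delta_1\|$ and then use monotone convergence.

Outside $B_1$, the Lipschitz property and (17) give $|\rho_k(v,\Delta_1)|\le C(1+\|\Delta_1\|)^4$. Also $P(B_1^c)\le Ce^{-cn^{1/4}}$. By Cauchy–Schwarz, this event contributes at most $Cp^4e^{-cn^{1/4}}\le Cn^{-5}$. The argument for $-\Delta_1$ is identical, which proves (18).

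*Step 2: the variance.* The Efron–Stein inequality, followed by (16) and (18), gives

$$\operatorname{Var}F(\xi)\le\sum_i\mathbb E\big(F(\xi)-F(\xi-\Delta_i)\big)^2\le CN\Big(\frac1N+\frac p{n^2}\Big)\le C\Big(1+\frac pn\Big).$$

Here we expanded at $v=\xi-\Delta_i$, which is independent of $\Delta_i$.

*Step 3: the mean.* By (16), the vectors $\Delta_i$ and $-\Delta_i$ have the same moments through order four. Following Lindeberg, replace each $\Delta_i$ by $-\Delta_i$ in turn. By (17) and (18), each replacement changes the expectation of $F$ by at most $C(\sqrt p/n)^{5/2}$. Since $F$ is odd,

$$2|\mathbb EF(\xi)|=|\mathbb EF(\xi)-\mathbb EF(-\xi)|\le Cp^{5/4}n^{-3/2}.$$

Steps 2 and 3 prove the first inequality of the lemma. The second follows from $n\ge p^{2/3}$. ∎

**Proof of Theorem 3.** Assumption 3 and (2) give $h_D(x_\star)\le\sqrt n\,\omega(x_\star)$. By Lemma 1, the constant estimator has risk at most $8n\,\mathcal R^*(x_\star)$. This settles the cases $p>n^{3/2}$ and $n<4$.

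Otherwise, let $\zeta=(\xi+g)/\sqrt N$, so that $\mathbb E\|\zeta\|^2\le Cp/n$. By Lemma 5,

$$\hat\beta-\beta_0=\Pi(\zeta)+e,\qquad\mathbb E\|e\|^2\le Cp^{2/3}/n.$$

For a unit vector $u$, the function $v\mapsto\sqrt N\langle u,\Pi(v/\sqrt N)\rangle$ is odd and $1$-Lipschitz. Lemma 6 gives $\mathbb E\langle u,\Pi(\zeta)\rangle^2\le C\sqrt p/n$. Consequently, for every $w$,

$$\mathbb E\langle w,\hat\beta-\beta_0\rangle^2\le Cp^{2/3}\|w\|^2/n.$$

We also have $\hat\beta-\beta_0\in(t+1)D$. Splitting $x_\star=(x_\star-w)+w$, with $w$ the minimizer in (2), we obtain

$$\mathbb E\langle x_\star,\hat\beta-\beta_0\rangle^2\le2(t+1)^2h_D(x_\star-w)^2+Cp^{2/3}\frac{\|w\|^2}n\le Cp^{2/3}\omega(x_\star)^2.$$

Lemma 1 completes the proof. ∎

### C.2 Proposition 4

**Proof.** If $K$ is an ellipsoid, then $h_D(x)^2=x^\top Qx$ for some $Q\succeq0$. The vector $w=(Q+I/n)^{-1}Qx_\star$ minimizes $h_D(x_\star-w)^2+\|w\|^2/n$, and the minimum is at most $\omega(x_\star)^2$. With this choice, $\hat y_w$ is linear in $x_\star$, so it is inductive. Now apply (10) and Lemma 1.

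For general $K$, let $E=\operatorname{span}(K-K)$. Functionals orthogonal to $E$ are constant on $K$, so it suffices to treat $x_\star\in E$. Minkowski's inequality shows that $\sqrt{\mathcal R^*}$ is a seminorm. By (9), it is a norm on $E$, because the laws $P_\beta$ are mutually absolutely continuous.

John's theorem (John, 1948) provides an inner product $[\cdot,\cdot]$ on $E$, finitely many points $u_j$ with $\mathcal R^*(u_j)=1$, and weights $c_j>0$ such that, for all $x\in E$,

$$[x,x]\le\mathcal R^*(x),\qquad x=\sum_jc_j[x,u_j]\,u_j,\qquad\sum_jc_j=\dim E\le p.$$

Choose $\hat y_j$ with risk at most $1+\delta$ at $u_j$. The rule $x\mapsto\sum_jc_j[x,u_j]\hat y_j$ is linear. By the Minkowski and Cauchy–Schwarz inequalities, its risk at $x$ is at most

$$(1+\delta)\Big(\sum_jc_j\,|[x,u_j]|\Big)^2\le(1+\delta)\,p\,[x,x]\le(1+\delta)\,p\,\mathcal R^*(x).$$

Letting $\delta\to0$ gives $V(K)\le p$. ∎
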